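# Efficient Universal Portfolios without Log-concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Cover's Universal algorithm competes with the best constant rebalanced portfolio chosen in hindsight. Kalai and Vempala proved that it can be approximated efficiently, for the uniform prior and without transaction costs. On any market with $n$ stocks and $T$ days, their randomized algorithm earns at least $1-\epsilon$ times the wealth of Universal with probability $1-\delta$, in time polynomial in $n$, $T$, $1/\epsilon$ and $\log(1/\delta)$. Their proof rests on a general theorem about sampling log-concave densities. We give a short, elementary proof that needs no such theorem. We use a random walk that assigns one stock to each past day and redraws one assignment at a time. Its rapid mixing is proved from scratch by expanding a square.

## 1. Introduction

An investor who follows a constant rebalanced portfolio (CRP) fixes a fraction of wealth for each stock and trades daily to restore those fractions. This can be profitable even when no stock is. Suppose that two stocks take turns: each day one triples while the other falls to a third of its price. Both return to their starting prices every two days, yet the $(\frac12,\frac12)$ CRP grows by a factor of $5/3$ daily.

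Cover's UNIVERSAL algorithm [6] earns at least $1/(T+1)^{n-1}$ times as much as the best CRP on any market with $n$ stocks and $T$ days [7]. Its portfolios are integrals over the simplex, and direct evaluation takes time exponential in $n$. Blum and Kalai [3] proposed estimating them by sampling. Kalai and Vempala [16] showed that polynomial time suffices to come within a factor $1-\epsilon$ of UNIVERSAL with high probability. The contribution of this paper is a simpler proof of their theorem. It covers all nonnegative price relatives and uses the same number of samples as the conference version of [16].

The earlier proofs known to us all sample from a log-concave density on the simplex. The proof in [16] lays down a grid, trims the boundary, bounds the variation of the density within a cell, and then invokes a mixing theorem of Frieze and Kannan [8]; see also the extension in [1]. Later samplers such as [18] can be substituted, but the work is then inside their analysis. The recent duality argument of Kook and Vempala [17] for walks in convex bodies avoids conductance, but still takes a Poincaré inequality as input. There are also efficient algorithms with regret bounds comparable to Cover's [13, 15]. Those bounds compare with the best CRP and do not give a $1-\epsilon$ comparison with UNIVERSAL.

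We integrate over the simplex exactly and sample from the finite sum that remains. No grid, boundary estimate, log-concavity or isoperimetric inequality is needed. The only outside facts used for the main theorem are the integral of a monomial over the simplex, the Chernoff bound, and the spectral theorem for symmetric matrices.

Several ingredients are borrowed. The expansion of wealth over sequences of stocks is from Cover and Ordentlich [7], and the Chernoff step is from [16]. The walk is the collapsed Gibbs sampler used for mixture and topic models [10]. Its asymptotic behavior has been studied under identifiability conditions [14] and for uninformative data [2], whereas we need a bound for every input. Expanding the square of the generator is the Bochner method [4, 9], and we follow the form given by Guo and Zhang [11] and Chen and Liu [5]. The final comparison of two distributions is the argument of Holley and Stroock [12].

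The criterion in [5, 11] charges each pair of coordinates its worst-case correlation, which is too costly here. What we add is a two-coordinate inequality whose charge depends on the current state (Lemma 2), together with a slight flattening of the target distribution that makes the charges sum to less than one (Lemma 3).

## 2. Notation and Definitions

A market with $n\ge2$ stocks and $T$ days is a sequence $x_1,\dots,x_T$ of nonnegative vectors in $\mathbb R^n$. The price relative $x_i^j$ is the factor by which stock $j$ changes on day $i$. We assume that no $x_i$ is the zero vector, since otherwise every strategy ends with nothing.

Portfolios are the points of the simplex $\Delta=\{b\in\mathbb R^n: b^j\ge0,\ \sum_jb^j=1\}$, and $\mu$ denotes the uniform distribution on $\Delta$. A strategy that holds $b_{t-1}$ during day $t$ has *performance* $\prod_{t=1}^T b_{t-1}\cdot x_t$. In particular, after $t$ days the CRP with portfolio $b$ has wealth
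$$P_t(b)=\prod_{i=1}^t b\cdot x_i .$$

We use Dirichlet's integral: for nonnegative integers $k_1,\dots,k_n$,
$$\int_\Delta\prod_j (b^j)^{k_j}\,d\mu(b)=\frac{(n-1)!\,\prod_j k_j!}{(n-1+\sum_j k_j)!}.\tag{1}$$

Running times count arithmetic operations and draws of uniform random numbers.

## 3. Universal portfolios

UNIVERSAL holds the average of all CRPs, each weighted by its wealth so far.

**Definition 1 (UNIVERSAL).** At the end of day $t\ge0$, UNIVERSAL chooses the portfolio
$$u_t=\int_\Delta b\,d\nu_t(b),\qquad\text{where}\qquad d\nu_t(b)=\frac{P_t(b)\,d\mu(b)}{\int_\Delta P_t\,d\mu}.$$

We rewrite this as a finite average. Fix $t\ge1$. A *schedule* $z=(z_1,\dots,z_t)$ names one stock for each past day, and ranges over the product set
$$\Omega=\prod_{i=1}^t\{j:x_i^j>0\}.$$
Let $N_j(z)$ be the number of days on which $z$ names stock $j$. Define a distribution $\pi$ on $\Omega$ and a portfolio $y(z)\in\Delta$ by
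$$\pi(z)\ \propto\ \prod_{i=1}^t x_i^{z_i}\,\prod_{j=1}^n N_j(z)!\,,\qquad\qquad y^j(z)=\frac{N_j(z)+1}{n+t}.$$

**Lemma 1.** $u_t=\mathbb E_{z\sim\pi}[y(z)]$. In particular, $u_t^j\ge1/(n+t)$ for every $j$.

*Proof.* Multiplying out gives
$$P_t(b)=\sum_{z\in\Omega}\ \prod_i x_i^{z_i}\prod_j(b^j)^{N_j(z)}.$$
By (1), the integral of the term indexed by $z$ is proportional to $\pi(z)$. Hence
$$\nu_t=\sum_z\pi(z)\,\mu_z,\tag{2}$$
where $\mu_z$ is the distribution on $\Delta$ with density proportional to $\prod_j(b^j)^{N_j(z)}$. By (1) again, the mean of $\mu_z$ is $y(z)$. ∎

## 4. An efficient algorithm

Lemma 1 suggests averaging $y(z)$ over random schedules. Section 5 gives a random walk that, for any $0<\epsilon_0<1$, produces a schedule whose distribution $p$ satisfies
$$\sum_z|p(z)-\pi(z)|\le\epsilon_0\tag{3}$$
in time $O\big(nt^2\log n\,(t\log n+\log(1/\epsilon_0))\big)$.

**Definition 2 (Schedule sampler).** The schedule sampler with parameters $m$ and $\epsilon_0$ begins with $a_0=(1/n,\dots,1/n)$. At the end of day $t$, for $1\le t<T$, it draws $m$ independent schedules by the walk, each to accuracy (3). It then holds the average $a_t$ of their portfolios $y(z)$.

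**Theorem 1.** Let $0<\epsilon,\delta<1$, and take
$$m=\left\lceil\frac{2T^2(n+T)\ln(nT/\delta)}{\epsilon^2}\right\rceil,\qquad \epsilon_0=\frac{\epsilon}{T^2(n+T)}.$$
On every market with $n$ stocks and $T$ days, with probability at least $1-\delta$, the performance of the schedule sampler is at least $1-\epsilon$ times that of UNIVERSAL. The running time is polynomial in $n$, $T$, $1/\epsilon$ and $\log(1/\delta)$.

*Proof.* The algorithm runs fewer than $mT$ walks, which gives the running time.

Fix $1\le t<T$ and a stock $j$, and let $\bar a_t^j=\mathbb E[a_t^j]$. Every sample $y^j(z)$ lies in $[1/(n+T),1]$. By (3) and Lemma 1,
$$|\bar a_t^j-u_t^j|\le\epsilon_0\le(\epsilon/T^2)\,u_t^j .$$

The Chernoff bound states that an average of $m$ independent $[0,1]$-valued variables with mean $\bar a$ falls below $(1-\alpha)\bar a$ with probability at most $e^{-m\bar a\alpha^2/2}$. Since $\bar a_t^j\ge1/(n+T)$, taking $\alpha=\epsilon/T$ gives
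$$\Pr\big[a_t^j<(1-\epsilon/T)\,\bar a_t^j\big]\le\frac{\delta}{nT}.$$
So with probability at least $1-\delta$, we have $a_t^j\ge(1-\epsilon/T-\epsilon/T^2)\,u_t^j$ for all such $t$ and $j$.

The price relatives are nonnegative and $a_0=u_0$. The ratio of the two performances is therefore at least
$$\Big(1-\frac{(T+1)\epsilon}{T^2}\Big)^{T-1}\ \ge\ 1-\frac{(T^2-1)\epsilon}{T^2}\ \ge\ 1-\epsilon.\qquad∎$$

The same calculation controls the expected performance. On a fixed market the $a_t$ are independent, so this expectation is $\prod_t\bar a_{t-1}\cdot x_t$. With exact samples it equals the performance of UNIVERSAL. With any accuracy $\epsilon_0\le1/(n+T)$, the ratio lies between $(1-(n+T)\epsilon_0)^T$ and $(1+(n+T)\epsilon_0)^T$.

## 5. The random walk

Fix $t\ge1$. The walk on $\Omega$ is as follows.

1. Start at a schedule $z^*$ that names a best stock for each day, so that $z_i^*$ maximizes $x_i^j$ over $j$.
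2. Choose a day $i\in\{1,\dots,t\}$ uniformly at random.
3. Replace $z_i$ by stock $j$ with probability proportional to $x_i^j\,\big(1+\#\{k\ne i:z_k=j\}\big)$, and return to step 2.

Step 3 redraws $z_i$ from its conditional distribution under $\pi$, given the other days. If the counts $N_j$ are maintained, each step takes time $O(n)$.

The analysis begins with two days. If their joint distribution is a product, the expectation on the left below is nonnegative. The lemma bounds the loss when some of the weights are increased.

**Lemma 2.** Let $(J,J')$ take values in a finite product set, with probabilities proportional to $q(j)\,q'(j')\,M(j,j')$, where $q,q'$ are positive probability vectors and $M\ge1$. For a real function $f$ of $(J,J')$, put $g=f-\mathbb E[f\mid J']$ and $g'=f-\mathbb E[f\mid J]$. Then
$$2\,\mathbb E[gg']\ \ge\ -\mathbb E\big[(M-1)(g^2+g'^2)\big].$$

*Proof.* The difference $d=g-g'$ is a function of $J$ plus a function of $J'$. Write it as
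$$d=\phi(J)+\phi'(J')+\kappa,$$
where $\phi$ has mean zero under $q$, $\phi'$ has mean zero under $q'$, and $\kappa$ is a constant. Now $g$ is orthogonal to all functions of $J'$, and $g'$ to all functions of $J$. Using this and the inequality $2\alpha\beta\le M\alpha^2+\beta^2/M$, we get
$$2\,\mathbb E[d^2]=2\,\mathbb E[g\phi-g'\phi']\le\mathbb E\big[M(g^2+g'^2)\big]+\mathbb E\big[(\phi^2+\phi'^2)/M\big].$$
Dividing the probabilities by $M$ leaves a multiple of the product distribution $q\times q'$, under which $\phi$, $\phi'$ and $\kappa$ are mutually orthogonal. Therefore
$$\mathbb E\big[(\phi^2+\phi'^2)/M\big]\le\mathbb E[d^2/M]\le\mathbb E[d^2].$$
Together these give $\mathbb E[(g-g')^2]\le\mathbb E[M(g^2+g'^2)]$, which rearranges to the claim. ∎

To pass to $t$ days, let $\rho$ be a positive distribution on $\Omega$, and use the inner product $\langle f,h\rangle=\mathbb E_\rho[fh]$. Let $E_i$ be conditional expectation under $\rho$ given all coordinates except $z_i$. This is the orthogonal projection onto the functions that do not depend on $z_i$. Put $L_\rho=\sum_i(I-E_i)$ and
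$$\mathcal E_\rho(f)=\langle f,L_\rho f\rangle=\sum_i\|f-E_if\|^2=\sum_i\min_{h_i}\mathbb E_\rho\big[(f-h_i)^2\big],\tag{4}$$
where $h_i$ ranges over the functions that do not depend on $z_i$.

We first treat a flattened version of $\pi$, which appears only in the analysis.

**Lemma 3.** Let $0<\gamma\le1$ and $\rho(z)\propto\prod_ix_i^{z_i}\prod_j\big(N_j(z)!\big)^{1-\gamma}$. Then $\mathcal E_\rho(f)\ge\gamma\operatorname{Var}_\rho(f)$ for every $f:\Omega\to\mathbb R$.

*Proof.* Take two days $i\ne k$ and condition on the remaining days, of which $c_j$ name stock $j$. Setting $(z_i,z_k)=(j,j')$ multiplies $\prod_lc_l!$ by $(c_j+1)(c_{j'}+1)$ if $j\ne j'$, and by $(c_j+1)(c_j+2)$ if $j=j'$. So the conditional distribution has the form required by Lemma 2, with
$$q(j)\propto x_i^j(c_j+1)^{1-\gamma},\qquad q'(j)\propto x_k^j(c_j+1)^{1-\gamma},$$
and with $M$ equal to
$$M_{ik}(z)=\begin{cases}(1+1/r_i)^{1-\gamma}&\text{if }z_i=z_k,\\[2pt] 1&\text{otherwise.}\end{cases}$$
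Here $r_i=N_{z_i}(z)-1$ is the number of days other than $i$ that name the stock $z_i$. Note that $M_{ik}=M_{ki}$.

For each $z$ and $i$, exactly $r_i$ days $k\ne i$ have $z_k=z_i$. For each of them, Bernoulli's inequality gives $M_{ik}-1\le(1-\gamma)/r_i$. Thus
$$\sum_{k\ne i}(M_{ik}-1)\le1-\gamma.$$

Let $g_i=f-E_if$. Apply Lemma 2 to each pair of days and average over the remaining days:
$$\begin{aligned}
\|L_\rho f\|^2&=\sum_i\mathbb E_\rho[g_i^2]+\sum_{i<k}2\,\mathbb E_\rho[g_ig_k]\\
&\ge\sum_i\mathbb E_\rho\Big[g_i^2\Big(1-\sum_{k\ne i}(M_{ik}-1)\Big)\Big]\ \ge\ \gamma\,\langle f,L_\rho f\rangle.
\end{aligned}$$
The operator $L_\rho$ is self-adjoint and positive semidefinite, and we have shown that its eigenvalues satisfy $\lambda^2\ge\gamma\lambda$. Each is therefore zero or at least $\gamma$. By (4), a function in its kernel depends on no coordinate, and so is constant on the product set $\Omega$. Expanding $f$ in eigenfunctions proves the lemma. ∎

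Let $p_\tau$ be the distribution of the walk after $\tau$ steps.

**Theorem 2.** For every market, every $1\le t\le T$ and every $\tau\ge0$,
$$\sum_z|p_\tau(z)-\pi(z)|\ \le\ n^t\exp\Big(-\frac{\tau}{2t^2\log_2n}\Big).$$

**Corollary 1.** The accuracy (3) is reached after $\big\lceil2t^2\log_2n\,\big(t\ln n+\ln(1/\epsilon_0)\big)\big\rceil$ steps.

*Proof (of theorem).* A multinomial coefficient $t!/\prod_jN_j!$ lies between $1$ and $n^t$, so
$$t!/n^t\ \le\ \prod_jN_j(z)!\ \le\ t!.\tag{5}$$

Take $\gamma=1/(t\log_2n)$ in Lemma 3. The ratio $\pi/\rho$ is proportional to $(\prod_jN_j!)^\gamma$, which by (5) varies by a factor of at most $n^{t\gamma}=2$. Thus $C\rho\le\pi\le2C\rho$ for some constant $C>0$. The variance is the minimum of $\mathbb E[(f-\kappa)^2]$ over constants $\kappa$, and (4) is a sum of minima of the same kind. Comparing weights in these minima gives
$$\operatorname{Var}_\pi(f)\le2C\operatorname{Var}_\rho(f)\le\frac{2C}{\gamma}\,\mathcal E_\rho(f)\le\frac2\gamma\,\mathcal E_\pi(f).\tag{6}$$

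From now on, use the inner product given by $\pi$. The transition operator of the walk is $K=I-L_\pi/t$. It is an average of orthogonal projections, hence self-adjoint and positive semidefinite. By (6), its eigenvalues on functions of mean zero lie in $[0,\,1-\gamma/(2t)]$. Self-adjointness gives $p_\tau/\pi-1=K^\tau(p_0/\pi-1)$. Hence, by Cauchy–Schwarz,
$$\sum_z|p_\tau(z)-\pi(z)|\le\Big\|\frac{p_\tau}{\pi}-1\Big\|\le e^{-\gamma\tau/(2t)}\,\Big\|\frac{p_0}{\pi}-1\Big\|\le\frac{e^{-\gamma\tau/(2t)}}{\sqrt{\pi(z^*)}}.$$

Finally, (5) and the choice of $z^*$ give $\pi(z)\le n^t\pi(z^*)$ for each of the at most $n^t$ schedules. So $\pi(z^*)\ge n^{-2t}$, and the theorem follows. ∎

This completes the proof of Theorem 1.

The walk also samples the distribution $\nu_t$ used in [16]. Given $z$, cut $[0,1]$ at $n+t-1$ independent uniform points and give $N_j(z)+1$ consecutive pieces to stock $j$. This is the standard way to draw from the Dirichlet distribution $\mu_z$. By (2) and (3), the law of the resulting portfolio is within $\epsilon_0$ of $\nu_t$ in $L^1$ distance.

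## 6. Conclusion

The theorem of Kalai and Vempala follows from an exact formula for UNIVERSAL as an average over schedules, and from one inequality about pairs of days. As in their work, the cost of a sample grows only logarithmically in $1/\epsilon_0$, and the prices need not be bounded away from zero.

The short argument loses little in the spectral gap. If all price relatives equal one, then $N_1-t/n$ is an eigenfunction of $K$ with eigenvalue $1-n/(t(t+n-1))$. For two stocks the gap can therefore be as small as $2/(t(t+1))$, within a factor of four of our bound $1/(2t^2)$.

Like [16], we have not treated transaction costs or the Dirichlet$(\frac12,\dots,\frac12)$ prior.
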